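\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}

\newcommand{\X}{\mathscr{X}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\title{Monotonic approximations for stiff CTMCs: jump-count error bounds and lower bounds for local methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-marginal inference for Continuous-Time Markov Chains (CTMCs) on infinite spaces can be based on approximations that increase to the transition probabilities. The two in use, uniformization and the skeletoid, become more expensive as the largest exit rate $\lambda$ grows, even if the chain makes few jumps. We study how far this dependence can be removed. Scale time to one, and let $K$ bound both the root mean square number of jumps and the exit rate of the initial state. We show that changing one rate in the skeletoid formula gives a doubly-monotone approximation whose $\ell_1$ error after $s$ squarings is at most $2K^22^{-s}$, whatever $\lambda$ is. We then prove two lower bounds, for large $K$ and $\lambda\ge K$, using a network of five reactions. They concern methods built from \emph{local} matrices, whose entries depend only on the rates of the two states involved. Among non-negative polynomials in one non-negative local matrix that approximate from below, the worst-case degree needed for error $\epsilon\in[e^{-K/50},1/100]$ is $\Theta(\min\{\lambda,K^2/\epsilon\})$. Thus either uniformization or the modified skeletoid is optimal in this class. Among all linear recurrences in local matrices, with no sign constraints, the worst-case number of vector--matrix products needed for a fixed small error is $\Theta(\min\{\lambda,K^{3/2}\})$.
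\end{abstract}

\section{Introduction}

Continuous-Time Markov Chains (CTMCs) often combine events on very different time scales. As an example, consider a gene that is transcribed slowly, passes through a short-lived active state in which it emits a burst of transcripts, and then slows down again. Making the active state faster, with the size of the burst unchanged, hardly affects the likelihood of an observation or the number of jumps in a typical path. It does, however, make the norm of the rate matrix $Q$ arbitrarily large. Such chains are called \emph{stiff}.

Our interest is in the cost of exact Bayesian inference for these models. On an infinite state space, one can estimate the likelihood without bias by randomizing the level of a finite truncation \citep{georgoulas}. \citet{bbc} showed that the matrix exponentials of the truncations need not be computed exactly. It suffices to have \emph{doubly-monotone} approximations, which increase with both the truncation and an accuracy index. They studied two approximations. Take the time between observations to be one, and let $\lambda$ be the largest exit rate in the truncation. Uniformization needs about $\lambda$ vector--matrix products. Their new method, the \emph{skeletoid}, uses $s$ matrix squarings and has an error bound of order $\lambda^22^{-s}$.

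The skeletoid converges whenever the number of jumps is finite, yet its error bound is stated in terms of $\lambda$. This suggests asking whether the cost of a doubly-monotone approximation can be controlled by the number of jumps, and what the best such bound is. Let $K$ bound the root mean square number of jumps and the exit rate of the initial state. We introduce the \emph{anchored skeletoid}, which differs from the skeletoid in one rate and has error at most $2K^22^{-s}$ for every $\lambda$.

Our main results limit any further improvement. They apply to methods built from \emph{local} matrices, meaning matrices with the sparsity of $Q$ whose entries depend only on the rates of the two states involved. The table gives the worst-case number of vector--matrix products needed for $\ell_1$ error $\epsilon$, when $K\ge1000$, $\lambda\ge K$ and $e^{-K/50}\le\epsilon\le1/100$.
\begin{center}
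\begin{tabular}{ll}
\hline
Class of methods & Products\\
\hline
Positive schemes that approximate from below & $\Theta(\min\{\lambda,K^2/\epsilon\})$\\
All positive schemes & $O(\min\{\lambda,K^{3/2}/\epsilon\})$\\
All explicit methods & $\Omega(\min\{\lambda,K^{3/2}\})$\\
\hline
\end{tabular}
\end{center}
A \emph{positive scheme} is a polynomial with non-negative coefficients in one non-negative local matrix. An \emph{explicit method} is any linear recurrence in local matrices. Each class in the table contains the one above it, and the first contains uniformization and both skeletoids. At fixed accuracy the last two rows match. For sufficiently stiff chains, therefore, requiring a positive scheme to approximate from below costs a factor of order $\sqrt K$. Moreover, no explicit method can guarantee a number of products proportional to the number of jumps.

Section~\ref{sec:background} reviews monotone approximations and defines the classes of methods. Section~\ref{sec:anchored} introduces the anchored skeletoid. Section~\ref{sec:network} constructs the hard reaction network, and Sections~\ref{sec:positive} and~\ref{sec:explicit} use it to obtain the lower bounds. We close with related work and open questions. All proofs are in Appendix~\ref{app:proofs}.

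\section{Background}\label{sec:background}

\subsection{CTMCs, truncations, and jump counts}

Let $Q=(q_{u,v})$ be a conservative, non-explosive rate matrix on a countable space $\X$, with exit rates $q_u:=-q_{u,u}$. Write $\P_x$ for the law of the chain $X$ started at $x$. We work at time one; for time $t$, replace $Q$ by $tQ$. Let
\[
M_{x,y}:=\P_x(X(1)=y),
\]
and let $N$ be the number of jumps in $(0,1]$. Given finite sets $\X_r\uparrow\X$, let $Q_r$ be the restriction of $Q$ to $\X_r$, and let $F_r$ be the event that $X$ stays in $\X_r$ during $[0,1]$. For $x,y\in\X_r$,
\[
(M_r)_{x,y}:=(e^{Q_r})_{x,y}=\P_x(X(1)=y,\ F_r)\uparrow M_{x,y}
\]
\citep[see][Section 3.2]{bbc}. For $1\le K\le\lambda\le\infty$, define
\[
\C(K,\lambda):=\Big\{(Q,x):\ \E_x[N^2]\le K^2,\ \ q_x\le K,\ \ \sup_u q_u\le\lambda\Big\}.
\]
The \emph{error} of a row vector $\nu$ is $\sum_y|\nu_y-M_{x,y}|$.

\subsection{Doubly-monotone approximations}

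Approximations $M_r^{(s)}$ are \emph{doubly monotone} if they are entry-wise non-decreasing in both $r$ and $s$, and converge to $M_r$ as $s\to\infty$. Along any sequence of indices increasing to infinity in both coordinates, they give values $a_n\uparrow M_{x,y}$ \citep[Prop.~4]{bbc}. Fix an offset $\omega$ and draw $J$ from a positive probability mass function $p$ on $\mathbb{Z}_+$. Then
\begin{equation}\label{eq:oste}
Z:=a_\omega+\frac{a_{\omega+J+1}-a_{\omega+J}}{p(J)}
\end{equation}
is non-negative and unbiased, with variance at most $\sum_j(a_{\omega+j+1}-a_{\omega+j})^2/p(j)$ (\citealp{rhee}; \citealp[Prop.~1]{bbc}).

When $\sup_uq_u\le\lambda<\infty$, \emph{uniformization} \citep{jensen} approximates $M$ from below by
\begin{equation}\label{eq:unif}
\sum_{n=0}^m e^{-\lambda}\frac{\lambda^n}{n!}(I+Q/\lambda)^n.
\end{equation}
For $m=\lfloor2\lambda\rfloor$, its error is $\P(\mathrm{Poisson}(\lambda)>2\lambda)\le e^{(e-3)\lambda}\le e^{-\lambda/4}$.

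The \emph{skeletoid} is $S^{2^s}$, where $h=2^{-s}$ and
\begin{equation}\label{eq:skeletoid}
S_{u,u}=e^{-q_uh},\qquad S_{u,v}=q_{u,v}\int_0^he^{-q_u(h-t)-q_vt}\ud t\quad(u\ne v).
\end{equation}
Its $(x,y)$ entry is the probability that $X(1)=y$ and that no cell of the grid of mesh $h$ contains two jumps.

\subsection{Local methods}

A complex matrix $S$ is \emph{local} if $S_{u,u}$ is a function of $q_u$ and, for $u\ne v$, $S_{u,v}$ is a function of $(q_u,q_v,q_{u,v})$ that vanishes when $q_{u,v}=0$. Examples are $Q$, $I+Q/\lambda$, and the matrix in \eqref{eq:skeletoid}. Some restriction of this kind is needed, since an arbitrary diagonal matrix could store the answer.

Let $\delta_x$ be the unit row vector at $x$. A \emph{positive scheme of degree $m$} returns
\[
\nu=\sum_{n=0}^mc_n\,\delta_xS^n,\qquad c_n\ge0,\quad S\text{ local and entry-wise non-negative}.
\]
It \emph{approximates from below} if $\nu_y\le M_{x,y}$ for all $y$. Every member of a doubly-monotone family has this last property.

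An \emph{explicit method with $m$ products} computes
\begin{equation}\label{eq:explicit}
\nu^0=\delta_x,\qquad \nu^j=\Big(\sum_{i<j}\nu^iD_{ij}\Big)S_j\quad(1\le j\le m),\qquad \nu=\sum_{j=0}^m\nu^jD_j,
\end{equation}
where the $S_j$ are local and the $D_{ij},D_j$ are local and diagonal. A positive scheme of degree $m$ is an explicit method with $m$ products. The class also contains polynomial Krylov methods, explicit Runge--Kutta methods, adaptive uniformization, and implicit methods whose linear systems are solved by Jacobi iteration. It does not contain methods that factorize matrices, aggregate states, or discard small entries.

In our lower bounds, all coefficients and all the functions defining the local matrices may be chosen with full knowledge of $(Q,x)$. The bounds are stated for $Q$ itself. They apply equally to a method run on a truncation containing every state within $m$ jumps of $x$, because the output is then the same.

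\section{Approximation in terms of the number of jumps}

\subsection{The anchored skeletoid}\label{sec:anchored}

The skeletoid discards a path as soon as two of its jumps share a grid cell. A single visit to a very fast state is enough for this to happen. To keep such paths, we round each holding time after the first up to a multiple of $h$, and take the extra time out of the stay in the initial state.

This amounts to replacing $q_u$ in the integral in \eqref{eq:skeletoid} by a constant. Fix an \emph{anchor} $\alpha\ge0$, let $h=2^{-s}$, and define
\begin{equation}\label{eq:anchored}
A_{u,v}:=
\begin{cases}
e^{-q_uh}&\text{if }u=v,\\
q_{u,v}\,h\,e^{-\alpha h}&\text{if }u\ne v,\ q_v=\alpha,\\[2pt]
q_{u,v}\dfrac{e^{-q_vh}-e^{-\alpha h}}{\alpha-q_v}&\text{otherwise.}
\end{cases}
\end{equation}
The \emph{anchored skeletoid} is $M_r^{(s)}:=A_r^{2^s}$, where $A_r$ is the restriction of $A$ to $\X_r$. It can be computed with $s$ squarings, and one row can be computed with $2^s$ sparse vector--matrix products. We allow $r=\infty$, meaning no truncation.

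\begin{proposition}\label{prop:anchored}
Suppose $q_x\le\alpha$. For every $y$, the collection $(M_r^{(s)})_{x,y}$ is doubly monotone. For all $s\ge0$ and $r\le\infty$ with $x,y\in\X_r$,
\begin{equation}\label{eq:anchored_error}
0\le(M_r-M_r^{(s)})_{x,y}\le\E_x\big[\min\{1,2^{-s}N(N+\alpha)\};\ X(1)=y,\ F_r\big].
\end{equation}
In particular, if $(Q,x)\in\C(K,\infty)$ and $\alpha=q_x$, then $\sum_y(M_r-M_r^{(s)})_{x,y}\le2K^22^{-s}$ for every $r$.
\end{proposition}

The guarantee covers only the rows with $q_x\le\alpha$. In inference the initial states are observed, so one can take $\alpha=q_x$ for each observation. For a regular time series, one matrix serves all observations if $\alpha$ is the largest exit rate among the observed states.

Since \eqref{eq:anchored_error} is uniform in $r$, the number of squarings need not grow with the truncation, even when the rates are unbounded. It also bounds the \emph{relative} error, which is what governs a pseudo-marginal sampler. Suppose $M_{x,y}>0$ and $b:=\E_x[N(N+\alpha)\mid X(1)=y]<\infty$. Then $a_s:=(M_\infty^{(s)})_{x,y}$ satisfies $1-a_s/M_{x,y}\le b2^{-s}$. Taking $p(j)\propto2^{-3j/2}$ in \eqref{eq:oste} and summing geometric series gives
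\[
\operatorname{Var}(Z)/M_{x,y}^2\le6b^24^{-\omega},
\]
with at most $8\cdot2^\omega$ vector--matrix products in expectation. Unit relative variance thus costs $O(1+b)$ expected products, with no separate dependence on $\lambda$. This count ignores the growth of the supports of the vectors.

\subsection{A reaction network with one burst}\label{sec:network}

Both lower bounds use the gene from the introduction. Fix $K\ge1000$, a fast rate $\Lambda\in[K,\infty)$, and an integer $L$ with $1\le L\le K/4$. Set $a=K/4$ and $\rho=e^{-1/L}$. The \emph{burst network} has the first-order mass-action reactions
\begin{equation}\label{eq:network}
\begin{array}{lll}
G_1\xrightarrow{\ a\ }G_1+Y_1,\quad&G_1\xrightarrow{\ 1\ }G_2&\text{(slow phase)}\\
G_2\xrightarrow{\ \Lambda\rho\ }G_2+Y_2,\quad&G_2\xrightarrow{\ \Lambda(1-\rho)\ }G_3\quad&\text{(burst)}\\
G_3\xrightarrow{\ a\ }G_3+Y_3&&\text{(slow phase).}
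\end{array}
\end{equation}
The initial state $x$ has one molecule of $G_1$ and nothing else, and $\X$ is the set of states reachable from $x$. We say that the chain is in \emph{phase} $i$ when $G_i$ is present. The exit rates in the three phases are $a+1$, $\Lambda$ and $a$, and $(Q,x)\in\C(K,\Lambda)$ by Lemma~\ref{lem:network}.

This network already separates the two skeletoids. Fix $K$, $L$ and $s$, and let $\Lambda\to\infty$. With probability tending to one, the two switches of phase fall in the same grid cell. The skeletoid therefore loses all the mass of phase 3, which tends to $1-e^{-1}$. The error of the anchored skeletoid remains at most $2K^22^{-s}$.

\subsection{Optimality among positive schemes}\label{sec:positive}

The next result determines the cost of a positive scheme that approximates from below, jointly in the number of jumps, the stiffness and the accuracy. We have not optimized the constants.

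\begin{proposition}\label{prop:positive}
Let $K\ge1000$, $K\le\lambda\le\infty$ and $e^{-K/50}\le\epsilon\le1/100$.
\begin{enumerate}
\item[(a)] For every $(Q,x)\in\C(K,\lambda)$, uniformization or the anchored skeletoid has error at most $\epsilon$ with degree at most $4\min\{\lambda,K^2/\epsilon\}$.
\item[(b)] There is a burst network in $\C(K,\lambda)$ on which every positive scheme that approximates from below with error at most $\epsilon$ has degree
\[
m\ge\frac1{1440}\min\{\lambda,K^2/\epsilon\}.
\]
\end{enumerate}
\end{proposition}

The obstruction comes from very unlikely paths. Each fast jump uses up one of the $m$ steps of the scheme, although it takes almost no time. A long enough burst therefore leaves no steps for the slow reactions. In the true chain, the absence of slow reactions has probability about $e^{-a}$. To stay below the truth, the scheme must discount each fast jump by a factor of about $e^{-a/m}$. The same discount then applies to typical bursts, which lose a fraction of about $aL/m$ of their mass.

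A polynomial in $S$ formed by linear combinations and $s$ matrix multiplications has degree at most $2^s$. Hence, in the range of Proposition~\ref{prop:positive} with $\lambda\ge K^2/\epsilon$, the $\lceil\log_2(2K^2/\epsilon)\rceil$ squarings of the anchored skeletoid are within $13$ multiplications of the worst-case optimum for this class.

It is the requirement to approximate from below that produces the exponent two. Define the \emph{capped} rate matrix $Q^\Lambda$ by multiplying each row $u$ of $Q$ with $q_u>\Lambda$ by $\Lambda/q_u$. Uniformization of $Q^\Lambda$ is a positive scheme for $Q$, in the spirit of the approximate uniformization of \citet{vandijk}. It need not approximate from below.

\begin{proposition}\label{prop:capped}
Let $(Q,x)\in\C(K,\infty)$. The row $\delta_xe^{Q^\Lambda}$ has error at most $12K^{3/2}/\Lambda$. Consequently, for $0<\epsilon\le1$, there is a positive scheme of degree at most $48K^{3/2}/\epsilon$ with error at most $\epsilon$.
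\end{proposition}

\subsection{A lower bound for all explicit methods}\label{sec:explicit}

One product extends the paths represented in a vector by one jump. It is natural to hope that $O(K)$ products suffice once cancellation, unlimited storage, and a different local matrix at each step are allowed. The burst network rules this out.

\begin{proposition}\label{prop:explicit}
Let $K\ge1000$ and $K\le\lambda\le\infty$. There is a burst network in $\C(K,\lambda)$ on which every explicit method with error at most $1/100$ uses
\[
m\ge\frac1{13000}\min\{\lambda,K^{3/2}\}
\]
products.
\end{proposition}

By \eqref{eq:unif} and Proposition~\ref{prop:capped}, this order is attained for each fixed error $\epsilon\le1/100$. In particular, at fixed accuracy, plain uniformization is optimal in the worst case among all explicit methods, up to a constant, throughout the range $K\le\lambda\le K^{3/2}$.

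The exponent has a simple source. The count $Y_1$ locates the start of the burst to within about $K^{-1/2}$, and the law of $Y_3$ is sensitive to shifts of the same size. A method must therefore carry about $\sqrt K$ separate pieces of information through a burst of about $L$ jumps. Taken separately, these observations give only $m\gtrsim\max\{\sqrt K,L\}$. The proof shows that the two costs multiply. It forms a determinant of order about $\sqrt K$ from the output of the method and applies the maximum principle to it.

\section{Related work}

The closest work is that of \citet{bbc}, who introduced double monotonicity and the skeletoid. Proposition~\ref{prop:anchored} follows their strategy of interpreting a matrix power through an increasing family of path events. The new ingredients are the choice of events and the resulting error bound. The scaling inequality in its proof is a form of the steepest-increase property of phase-type densities discussed by \citet{ocinneide}.

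Non-negative Taylor polynomials combined with scaling and squaring are analyzed by \citet{shao} and \citet{sherlock}. These are positive schemes, and their cost bounds grow with the largest rate. Adaptive uniformization \citep{vanmoorsel} uses the largest rate among the states reachable at each step, so it helps when fast states are reached late. Proposition~\ref{prop:explicit} applies to it, but not to the variant of \citet{didier}, which discards small entries. The method of \citet{ross} handles stiffness through powers of a resolvent. It does not in general approximate from below, and it lies outside our classes when the resolvent is obtained by factorization.

Positivity is known to limit numerical integrators. \citet{bolley} showed that unconditionally positive rational methods have order at most one, and \citet{kraaijevanger} studied the step-size restrictions of positive polynomial methods. Those results concern functions of $Q$ itself. Local matrices can treat the diagonal exactly and so escape step-size restrictions, as Proposition~\ref{prop:anchored} shows. We know of no earlier lower bound for them that is superlinear in the number of jumps.

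\citet{derezinski} prove matrix--vector lower bounds for linear systems against general randomized algorithms. Our bounds concern a different problem and cover only linear recurrences. The idea of applying the maximum principle to a transfer matrix with an interpolation constraint, used for Proposition~\ref{prop:explicit}, comes from the study of performance limits in feedback control \citep[see, e.g.,][]{boyd}.

\section{Conclusions}

The largest exit rate can be removed from the error bound of the skeletoid without losing double monotonicity or adding matrix products. In the parameter range of Proposition~\ref{prop:positive}, the better of the anchored skeletoid and uniformization is optimal in the worst case, up to a constant, among positive schemes that approximate from below. For stiff chains at fixed accuracy, general explicit methods save a factor of order $\sqrt K$ and no more.

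We have not shown that the quadratic lower bound extends to every explicit method that returns a non-negative approximation from below. For those methods the optimal exponent lies between $3/2$ and $2$, and determining it is open. Our results count products in exact arithmetic, and the effect of anchoring on the running time of a sampler remains to be measured.

\appendix
\section{Proofs}\label{app:proofs}

Let $\Gamma_t$ be the sequence of states visited during $[0,t]$. Let $T_0,\dots,T_N$ be the lengths of the successive stays within $[0,1]$, so that $\sum_iT_i=1$. For a path $\gamma=(x_0,\dots,x_k)$ with $x_0=x$, the sub-probability density of $(T_1,\dots,T_k)$ on $\{\Gamma_1=\gamma\}$ is
\begin{equation}\label{eq:density}
\prod_{i=1}^kq_{x_{i-1},x_i}\ \exp\Big(-\sum_{i=0}^kq_{x_i}t_i\Big),\qquad t_1,\dots,t_k\ge0,\quad t_0:=1-\sum_{i=1}^kt_i\ge0.
\end{equation}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:anchored}}]
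Let $R_s:=\sum_{i=1}^N(h\lceil T_i/h\rceil-T_i)$ be the total time added by rounding. We claim that
\begin{equation}\label{eq:representation}
(M_r^{(s)})_{x,y}=\E_x\big[e^{-(\alpha-q_x)R_s};\ R_s\le T_0,\ X(1)=y,\ F_r\big].
\end{equation}
Fix a path $\gamma=(x_0,\dots,x_k)$ from $x$ to $y$ in $\X_r$, and put $n_i=\lceil T_i/h\rceil$ for $i\ge1$. Almost surely $n_i\ge1$. The condition $R_s\le T_0$ is equivalent to $n_0:=2^s-\sum_{i\ge1}n_i\ge0$.

For such $n_0,\dots,n_k$, the box $t_i=(n_i-1)h+u_i$, $0<u_i\le h$, lies inside the domain of \eqref{eq:density}. On this box, $R_s=\sum_i(h-u_i)$ and $t_0=n_0h+R_s$. Its contribution to the right side of \eqref{eq:representation} is therefore
\begin{multline*}
e^{-q_xn_0h}\prod_{i=1}^k\Big(e^{-q_{x_i}(n_i-1)h}\,q_{x_{i-1},x_i}\int_0^he^{-\alpha(h-u)-q_{x_i}u}\ud u\Big)\\
=(A_{x,x})^{n_0}\prod_{i=1}^kA_{x_{i-1},x_i}(A_{x_i,x_i})^{n_i-1}.
\end{multline*}
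As $\gamma$ and the $n_i$ vary, these are exactly the terms in the expansion of $(A_r^{2^s})_{x,y}$. This proves \eqref{eq:representation}.

Halving $h$ cannot increase $R_s$, and $F_r$ increases with $r$. Since $\alpha\ge q_x$, the right side of \eqref{eq:representation} is non-decreasing in both indices and is at most $(M_r)_{x,y}$.

For the error bound, fix $\gamma$ with $k$ jumps and let $0\le u<1$. The substitution $t_i=(1-u)t_i'$, $i\ge1$, maps the whole domain of \eqref{eq:density} onto its subset $\{t_0\ge u\}$. It has Jacobian $(1-u)^k$, and
\[
\sum_{i=0}^kq_{x_i}t_i=q_xu+(1-u)\sum_{i=0}^kq_{x_i}t_i'\le q_xu+\sum_{i=0}^kq_{x_i}t_i'.
\]
Hence $\P_x(T_0\ge u\mid\Gamma_1=\gamma)\ge e^{-q_xu}(1-u)^k$. We have $R_s\le kh$, so when $kh<1$,
\[
\E_x\big[e^{-(\alpha-q_x)R_s};\ R_s\le T_0\mid\Gamma_1=\gamma\big]\ge e^{-\alpha kh}(1-kh)^k\ge1-hk(k+\alpha).
\]
When $kh\ge1$ the last expression is non-positive, so it is again a lower bound. Summing over $\gamma$ gives \eqref{eq:anchored_error}. Convergence as $s\to\infty$ follows by dominated convergence, since $N<\infty$ almost surely. The last assertion follows from $\E_x[N(N+q_x)]\le2K^2$.
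\end{proof}

We next collect some facts about the burst network. Let $\tau$ be the time at which the burst starts, $\Delta$ its duration, and $B$ the number of $Y_2$ molecules it produces. Then $\tau\sim\mathrm{Exp}(1)$ is independent of $(B,\Delta)$, and $\P(B\ge k)=\rho^k$. Given $B=k$, the duration $\Delta$ is a sum of $k+1$ independent $\mathrm{Exp}(\Lambda)$ variables.

\begin{lemma}\label{lem:network}
The burst network has the following properties.
\begin{enumerate}
\item[(i)] It belongs to $\C(K,\Lambda)$.
\item[(ii)] $\P(\tau\le1<\tau+\Delta)\le\E[\Delta]\le2L/\Lambda$.
\item[(iii)] Every explicit method with error at most $1/100$ uses at least $K/8$ products.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We can realize the chain so that $N\le2+B+\Pi$ with $\Pi\sim\mathrm{Poisson}(a)$. Since $B$ has the law of $\lfloor L\cdot\mathrm{Exp}(1)\rfloor$, Minkowski's inequality gives
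\[
\E_x[N^2]^{1/2}\le2+\sqrt2L+a+\tfrac12\le K.
\]
Also $q_x=a+1\le K\le\Lambda$.

(ii) The density of $\tau$ is at most one, which gives the first inequality. The second follows from $\E[\Delta]=1/(\Lambda(1-\rho))$ and $1-\rho\ge1/(2L)$.

(iii) The state determines the number of jumps made so far, and the output vanishes on states more than $m$ jumps from $x$. The error is thus at least $\P_x(N>m)$. All exit rates are at least $a$, so $N$ stochastically dominates a $\mathrm{Poisson}(a)$ variable. If $m\le a/2=K/8$, Chebyshev's inequality shows that the error is at least $1-4/a>1/100$.
\end{proof}

We represent a row vector on the burst network by three generating functions $(g_1,g_2,g_3)$, one for each phase, in which $z_i$ marks the count of $Y_i$. Multiplication by a local matrix acts as
\begin{equation}\label{eq:action}
(g_1,g_2,g_3)\mapsto\big(\xi_1(z_1)g_1,\ \ \xi_2(z_2)g_2+\kappa_1g_1,\ \ \xi_3(z_3)g_3+\kappa_2g_2\big),
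\end{equation}
where $\xi_i(z)=\sigma_i+\beta_iz$. Here $\sigma_i$ is the diagonal entry in phase $i$, $\beta_i$ is the entry for producing $Y_i$, and $\kappa_i$ is the entry for leaving phase $i$. A local diagonal matrix multiplies each $g_i$ by a scalar.

The phase-3 generating function of the true law at time one is
\begin{equation}\label{eq:H}
H(z_1,z_2,z_3)=\E\big[e^{a\tau(z_1-1)}\,z_2^B\,e^{a(1-\tau-\Delta)(z_3-1)};\ \tau+\Delta\le1\big].
\end{equation}
We write $\tilde H$ for the phase-3 generating function of the output $\nu$, and $\|\cdot\|_1$ for the sum of the absolute values of the coefficients.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:positive}}]
For (a), uniformization of degree $\lfloor2\lambda\rfloor$ has error at most $e^{-\lambda/4}\le\epsilon$ when $\lambda<\infty$. The anchored skeletoid with $s=\lceil\log_2(2K^2/\epsilon)\rceil$ has error at most $\epsilon$ and degree at most $4K^2/\epsilon$.

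For (b), take $\Lambda=\min\{\lambda,K^2/\epsilon\}$. If $\Lambda<2K$, take $L=1$ and apply Lemma~\ref{lem:network}(iii). Otherwise, take
\[
L=\big\lfloor\min\{K/4,\ \Lambda/(2K)\}\big\rfloor\ge1.
\]
Consider a positive scheme of degree $m$ that approximates from below with error at most $\epsilon$. We may assume $m\le\Lambda/16$. By \eqref{eq:action},
\begin{equation}\label{eq:Htilde}
\tilde H(z_1,z_2,z_3)=\kappa_1\kappa_2\sum_{n_1+n_2+n_3\le m-2}c_{n_1+n_2+n_3+2}\prod_{i=1}^3\xi_i(z_i)^{n_i},
\end{equation}
where all parameters are non-negative. Since $2L/\Lambda\le1/K$, Lemma~\ref{lem:network}(ii) gives
\begin{equation}\label{eq:mass}
\tfrac12\le1-e^{-1}-\tfrac1K-\epsilon\le\tilde H(1,1,1)\le H(1,1,1)\le1-e^{-1}.
\end{equation}

\emph{Step 1: steps in phase 2 are discounted.}
Put $z_*=(1-2a/\Lambda)/\rho$. As $2a/\Lambda\le1/(4L)$, we have $z_*\ge1$. From \eqref{eq:H},
\[
H(0,z_*,0)\le e^{-a}\,\E[e^{a\Delta}z_*^B]=e^{-a}\frac{\Lambda(1-\rho)}{\Lambda-a-\Lambda\rho z_*}=e^{-a}\frac{\Lambda(1-\rho)}a\le\Lambda e^{-a}.
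\]
Define
\[
\varphi(u):=\kappa_1\kappa_2\sum_{n=0}^{m-2}c_{n+2}u^n,\qquad\xi_*:=\max\{\xi_1(1),\xi_2(z_*),\xi_3(1)\}.
\]
Keep only the terms with $n_1=n_3=0$ in \eqref{eq:Htilde}. Since the scheme approximates from below,
\[
\varphi(\xi_2(z_*))\le\tilde H(0,z_*,0)\le H(0,z_*,0)\le\Lambda e^{-a}.
\]
At most $m^2$ triples in \eqref{eq:Htilde} have any given sum, and $\xi_2(1)\le\xi_2(z_*)$. So \eqref{eq:mass} gives $\varphi(\xi_*)\ge1/(2m^2)$. Therefore
\[
\frac{\varphi(\xi_2(z_*))}{\varphi(\xi_*)}\le2m^2\Lambda e^{-a}\le\Lambda^3e^{-a}\le e^{-a/2},
\]
where we used $\Lambda^3\le K^6e^{3K/50}\le e^{K/8}$ for $K\ge1000$. In particular $\xi_2(z_*)<\xi_*$, so $\xi_*=\xi_j(1)$ for some $j\in\{1,3\}$. Since $\varphi(u\xi_*)\ge u^m\varphi(\xi_*)$ for $0\le u\le1$, we obtain
\begin{equation}\label{eq:discount}
\sigma_2+\beta_2z_*\le\theta\xi_*,\qquad\theta:=e^{-a/(2m)}.
\end{equation}

\emph{Step 2: the computed bursts are too small.}
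Normalize the restriction of $\nu$ to phase 3 to be a probability distribution. By \eqref{eq:Htilde}, it can be sampled as follows. Draw $(n_1,n_2,n_3)$ with probability proportional to $c_{n_1+n_2+n_3+2}\prod_i\xi_i(1)^{n_i}$. Then draw $Y_i\sim\mathrm{Binomial}(n_i,\beta_i/\xi_i(1))$, with $Y_i=0$ if $n_i=0$.

Condition on $n_2+n_j$ and on the remaining index. The law of $n_2$ is then proportional to $(\xi_2(1)/\xi_*)^{n_2}$ on an initial segment of $\mathbb{Z}_+$. It is stochastically dominated by the geometric law with that ratio on all of $\mathbb{Z}_+$. Binomial thinning preserves this order. It turns the geometric law into one with generating function proportional to $1/(\xi_*-\sigma_2-\beta_2z)$, which is geometric with ratio $\tilde\rho=\beta_2/(\xi_*-\sigma_2)$.

By \eqref{eq:discount}, $\beta_2z_*\le\theta(\xi_*-\sigma_2)$. Using $m\le\Lambda/16$,
\[
\tilde\rho\le\frac\theta{z_*}\le\rho\exp\Big(-\frac a{2m}+\frac{4a}\Lambda\Big)\le\rho\,e^{-a/(4m)}.
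\]
Let $\mathcal{Y}$ be the set of phase-3 states with $Y_2\ge L$. By \eqref{eq:mass} and $\rho^L=e^{-1}$,
\[
\sum_{y\in\mathcal{Y}}\nu_y\le(1-e^{-1})\,\tilde\rho^{\,L}\le(1-e^{-1})e^{-1}e^{-aL/(4m)}.
\]

\emph{Step 3: comparison with the true law.}
By Lemma~\ref{lem:network}(ii) and the independence of $\tau$ and $B$,
\[
\sum_{y\in\mathcal{Y}}M_{x,y}=\P(\tau+\Delta\le1,\ B\ge L)\ge(1-e^{-1})e^{-1}-2L/\Lambda.
\]
As $(1-e^{-1})e^{-1}>1/5$, it follows that
\[
\tfrac15\big(1-e^{-aL/(4m)}\big)\le\epsilon+2L/\Lambda.
\]
The right side is at most $0.011$, so $aL/(4m)\le1$. Use $1-e^{-u}\ge u/2$ on $[0,1]$ and divide by $L$ to get
\[
\frac K{160m}\le\frac\epsilon L+\frac2\Lambda.
\]
Finally, $L\ge\min\{K/8,\Lambda/(4K)\}$ and $\epsilon\le\min\{1,K^2/\Lambda\}$ imply $\epsilon/L\le8K/\Lambda$. Thus $K/(160m)\le9K/\Lambda$, that is, $m\ge\Lambda/1440$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:capped}}]
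Let $N_t$ count the jumps in $(0,t]$, and set $W_t=N_t-\int_0^tq_{X(u)}\ud u$. Since $\E_x[N]<\infty$, this compensated counting process is a square-integrable martingale on $[0,1]$ with $\E_x[W_1^2]=\E_x[N]$ \citep{bremaud}. By Doob's inequality, $W^*:=\sup_{t\le1}|W_t|$ satisfies $\E_x[(W^*)^2]\le4K$.

For a path $\gamma$ with $k$ jumps, let $w_\gamma(t)=\P_x(\Gamma_t=\gamma)$, and put $w_\gamma(t)=0$ for $t<0$. For $t>0$, $w_\gamma(t)$ is the integral of \eqref{eq:density} with $Q$ replaced by $tQ$. Differentiating under the integral gives
\begin{equation}\label{eq:score}
t\,w_\gamma'(t)=\E_x[W_t;\ \Gamma_t=\gamma].
\end{equation}

For $q>\Lambda$, an $\mathrm{Exp}(\Lambda)$ variable is the sum of an $\mathrm{Exp}(q)$ variable and an independent delay. The delay is zero with probability $\Lambda/q$ and is $\mathrm{Exp}(\Lambda)$ otherwise, as one checks with Laplace transforms. The capped chain is thus obtained from $X$ by adding such delays to the holding times.

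Let $\tilde w_\gamma$ be the probability that the capped chain follows $\gamma$ during $[0,1]$. Let $D_\gamma$ be the sum of the first $k$ delays along $\gamma$. Given the jump chain, it is independent of the original holding times. If $\Gamma_{1-D_\gamma}=\gamma$, then at time one the capped chain has made exactly the jumps of $\gamma$. Hence $\tilde w_\gamma\ge\E[w_\gamma(1-D_\gamma)]$, and
\[
(w_\gamma(1)-\tilde w_\gamma)_+\le w_\gamma(1)\P(D_\gamma>\tfrac12)+\int_{1/2}^1|w_\gamma'(t)|\,\P(D_\gamma>1-t)\ud t.
\]

Let $\psi_k(u)$ be the probability that a sum of $k$ independent $\mathrm{Exp}(\Lambda)$ variables exceeds $u$. Then $\P(D_\gamma>u)\le\psi_k(u)$. Also $\psi_k$ increases with $k$, $\int_0^\infty\psi_k=k/\Lambda$, and $\psi_k(1/2)\le2k/\Lambda$. Summing over $\gamma$ and using \eqref{eq:score} and $N_t\le N$,
\begin{align*}
\sum_\gamma(w_\gamma(1)-\tilde w_\gamma)_+&\le\frac{2\E_x[N]}\Lambda+2\int_{1/2}^1\E_x\big[W^*\psi_N(1-t)\big]\ud t\\
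&\le\frac{2K+2\E_x[W^*N]}\Lambda\le\frac{6K^{3/2}}\Lambda.
\end{align*}
The last step is the Cauchy--Schwarz inequality. Both $w_\cdot(1)$ and $\tilde w$ are probability distributions on finite paths, so their $\ell_1$ distance is at most $12K^{3/2}/\Lambda$. The same bound holds for the laws of the endpoints.

Now take $\Lambda=24K^{3/2}/\epsilon$ and apply \eqref{eq:unif} to $Q^\Lambda$ with degree $\lfloor2\Lambda\rfloor$. This adds an error of at most $e^{-\Lambda/4}\le\epsilon/2$. The matrix $I+Q^\Lambda/\Lambda$ is non-negative and local for $Q$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:explicit}}]
Take $\Lambda=\min\{\lambda,K^{3/2}\}$. If $\Lambda<500\sqrt K$, then $\Lambda\le16K$, and Lemma~\ref{lem:network}(iii) with $L=1$ suffices. Otherwise take $L=\lfloor\Lambda/(500\sqrt K)\rfloor$, so that $1\le L\le K/4$. Consider an explicit method with $m$ products and error at most $1/100$.

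\emph{Step 1: the form of the output.}
Let $f_i$ be the row vector of length $m+1$ that lists the phase-$i$ generating functions of $\nu^0,\dots,\nu^m$. By \eqref{eq:explicit} and \eqref{eq:action}, $f_1$ depends only on $z_1$, and
\[
f_2=f_2\Xi_2(z_2)+f_1C_1,\qquad f_3=f_3\Xi_3(z_3)+f_2C_2,\qquad\tilde H=f_3c.
\]
Here the matrices $C_1,C_2$ and the column $c$ are constant. The matrices $\Xi_2(z)$ and $\Xi_3(z)$ are strictly upper triangular, with entries affine in $z$. Solving these equations gives
\begin{equation}\label{eq:realization}
\tilde H(z_1,z_2,z_3)=u(z_1)\,(I-\Xi_2(z_2))^{-1}\,v(z_3),
\end{equation}
with the row $u=f_1C_1$ and the column $v=C_2(I-\Xi_3)^{-1}c$.

\emph{Step 2: an instantaneous burst.}
Replacing $\Delta$ by zero in \eqref{eq:H} gives
\[
H_0(z_1,z_2,z_3):=\frac{1-\rho}{1-\rho z_2}\int_0^1e^{-t+at(z_1-1)+a(1-t)(z_3-1)}\ud t.
\]
The derivative in $\mu$ of the $\mathrm{Poisson}(\mu)$ mass function has $\ell_1$ norm $\E|\mathrm{Poisson}(\mu)-\mu|/\mu\le\mu^{-1/2}$. Poisson laws with means $\mu_1\le\mu_2$ are therefore within $2(\mu_2-\mu_1)/\sqrt{\mu_2}$ in $\ell_1$.

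Condition on $(\tau,B,\Delta)$. On $\{\tau+\Delta\le1\}$, the contributions to $H$ and $H_0$ differ only in the Poisson mean of $Y_3$, so they are within $2\sqrt a\,\Delta/\sqrt{1-\tau}$. The event $\{\tau\le1<\tau+\Delta\}$ contributes at most $\E[\Delta]$. Integrating over $\tau$ and using Lemma~\ref{lem:network}(ii),
\[
\|H-H_0\|_1\le(4\sqrt a+1)\E[\Delta]\le\frac{10\sqrt a\,L}\Lambda\le\frac1{100}.
\]
Thus $\|H_0-\tilde H\|_1\le\eta:=1/50$.

\emph{Step 3: a diagonal submatrix.}
Let $j$ and $k$ range over the integers of absolute value at most $\sqrt a/(2\pi)$. There are $d\ge\sqrt a/(2\pi)$ of them. The points
\[
\zeta_j=1+\frac{-1+2\pi\im j}a,\qquad\zeta_k'=1+\frac{-2+2\pi\im k}a
\]
lie in the closed unit disc, because their squared moduli are at most $(1-1/a)^2+1/a\le1$. At $(z_1,z_3)=(\zeta_j,\zeta_k')$, the integral in $H_0$ equals
\[
e^{-2}\int_0^1e^{2\pi\im(j-k)t}\ud t=e^{-2}\mathbf{1}\{j=k\}.
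\]
Let $E(z)$ be the $d\times d$ matrix with entries $(H_0-\tilde H)(\zeta_j,z,\zeta_k')$. By \eqref{eq:realization},
\[
E(z)=\frac\chi{1-\rho z}I_d-U(I-\Xi_2(z))^{-1}V,\qquad\chi:=e^{-2}(1-\rho),
\]
where $U$ has rows $u(\zeta_j)$ and $V$ has columns $v(\zeta_k')$.

Suppose $|z|=1$. Each monomial $z_1^{n_1}z^{n_2}z_3^{n_3}$, evaluated at these points, gives a matrix of rank at most one and of norm at most $d$. By the triangle inequality for the trace norm, the singular values of $E(z)$ sum to at most $d\eta$. The inequality of arithmetic and geometric means then gives
\begin{equation}\label{eq:det}
|\det E(z)|\le\eta^d\qquad(|z|=1).
\end{equation}

\emph{Step 4: the maximum principle.}
Since $\det(I-\Xi_2(z))=1$, the Schur complement formula gives
\[
P(z):=\det\begin{pmatrix}I-\Xi_2(z)&(1-\rho z)V\\U&\chi I_d\end{pmatrix}=(1-\rho z)^d\det E(z).
\]
Only the first $m+1$ rows of the block matrix depend on $z$, and each is affine. So $P$ is a polynomial of degree at most $m+1$, however large $d$ is. At $z=1/\rho$ the upper right block vanishes, and $P(1/\rho)=\chi^d$.

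The function
\[
\Phi(z):=\frac{P(z)}{(z-\rho)^d\,z^{m+1-d}}
\]
is analytic on $|z|\ge1$, including at infinity. On the unit circle $|1-\rho z|=|z-\rho|$, so $|\Phi|\le\eta^d$ there by \eqref{eq:det}. The maximum principle gives $|\Phi(1/\rho)|\le\eta^d$, which reads
\[
\big(e^{-2}(1-\rho)\big)^d\le\eta^d(1-\rho^2)^d\rho^{-(m+1)}.
\]
Since $\rho=e^{-1/L}$ and $1+\rho\le2$,
\[
m+1\ge dL\log\frac1{2e^2\eta}=dL\log\frac{25}{e^2}>dL.
\]
Both $m$ and $dL$ are integers, so
\[
m\ge dL\ge\frac{\sqrt K}{4\pi}\cdot\frac\Lambda{1000\sqrt K}\ge\frac\Lambda{13000}.\qedhere
\]
\end{proof}

\end{document}
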